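# A Sharp Bound for the Approximation of Tail Dependence Matrices by Elliptical Copulas, With Application to Credit Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely elliptical copulas with a regularly varying spectral variable can reproduce an arbitrary $d\times d$ tail dependence matrix. The error is the largest absolute difference between corresponding entries. As $d\to\infty$, its worst-case value tends to an explicit constant $\varepsilon^*\approx0.1898$. The t-copula with about $1.906$ degrees of freedom, whose correlation matrix is the target matrix itself, never exceeds this error. Mixtures of $o(\log d)$ elliptical copulas have the same limiting worst-case error, whereas a sufficiently large multiple of $\log d$ components does better. For credit risk models based on normal variance mixtures, with a small common default probability $p$, the corresponding constant for conditional default probabilities is determined to within $2p$ and is about $0.1739$.

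*Mathematics Subject Classification:* 62H05, 62G32, 60G70, 91G40

*Keywords:* elliptical copula, model risk, Poincaré inequality, portfolio credit risk, tail dependence matrix

## 1 Introduction

A credit portfolio model has to assign realistic probabilities to simultaneous defaults. Elliptical copulas are a common choice, because they add tail dependence to the Gaussian model and remain tractable in high dimensions (see Demarta and McNeil [7]). Kostadinov [13] calibrates them by taking the correlations from Kendall's tau and fitting the tail index to the pairwise tail dependence coefficients. His Example 4.2 matches a bivariate Clayton copula by a t-copula. It suggests that an elliptical model with suitable parameters describes joint extremes well even when the data are not elliptical. We determine how far this robustness extends to large portfolios.

**Definition 1.1.** *A copula with bivariate marginals $C_{ij}$ has* tail dependence matrix *$\Lambda=[\lambda_{ij}]$ if $\lambda_{ij}=\lim_{p\to0}C_{ij}(p,p)/p$ for all $i,j$. The set of all such $d\times d$ matrices is denoted by $\mathcal T_d$.*

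Our problem is the following. Given $\Lambda\in\mathcal T_d$, choose a mixture of at most $K$ regularly varying elliptical copulas, with any weights, correlations and tail indices, so as to minimize the largest error in a tail dependence coefficient. What is the worst case $\varepsilon(d,K)$ of the remaining error? A lower bound for it applies to every calibration method and every sample size.

Embrechts et al. [8] and Fiebig et al. [10] characterize $\mathcal T_d$, and Janßen et al. [12] relate it to metrics which embed in $L^1$. The closest earlier work is Shyamalkumar and Tao [16]. They study the geometry of the part of $\mathcal T_d$ generated by t-copulas, and give an algorithm for fitting a t-copula to a given matrix. To our knowledge the dimension-free worst-case error has not been determined before, even for $K=1$.

We find a constant $\varepsilon^*\approx0.1898$ such that, for every $\delta>0$ and some $\gamma(\delta)>0$,

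$$\varepsilon^*-\delta\le\varepsilon(d,K)\le\varepsilon^*\qquad\text{whenever }1\le K\le\gamma(\delta)\log d. \tag{1.1}$$

The order $\log d$ cannot be increased, since $\varepsilon(d,K)\le 1/9+\sqrt{(\log d)/K}$.

Section 2 collects the preliminary facts. In Section 3 we define $\varepsilon^*$ and give a calibration which achieves it. Section 4 contains our main result, the lower bound in (1.1). Section 5 treats mixtures with many components. In Section 6 we obtain the analogous bounds at a fixed default probability, where regular variation is not needed.

## 2 Model and preliminary results

**Proposition 2.1.** *A matrix $\Lambda$ belongs to $\mathcal T_d$ if and only if there are events $B_1,\dots,B_d$ with a common probability $p>0$ such that $\lambda_{ij}=P(B_i\cap B_j)/p$. In particular, every $\Lambda\in\mathcal T_d$ is a correlation matrix.*

*Proof.* See Embrechts et al. [8], Theorem 3.3 and Corollary 3.4. □

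An elliptical copula is the copula of $RAU$. Here $U$ is uniform on a unit sphere, the spectral variable $R>0$ is independent of $U$, and $AA'=\Sigma=[\rho_{ij}]$ is a correlation matrix, possibly singular. For $v\in[0,2]$ and $\alpha>-1$ put

$$\phi(v)=\arcsin\sqrt{v/2},\qquad G_\alpha(v)=\frac{\int_0^{\phi(v)}\cos^\alpha s\,ds}{\int_0^{\pi/2}\cos^\alpha s\,ds}.$$

If the tail of $R$ is regularly varying with index $\alpha>0$, the tail dependence matrix is

$$L(\alpha,\Sigma)=[\,1-G_\alpha(1-\rho_{ij})\,],$$

see Hult and Lindskog [11], Theorem 4.3. This covers the t-copula with $\alpha$ degrees of freedom. A mixture of copulas has the corresponding convex combination of tail dependence matrices. With $\|M\|=\max_{i,j}|M_{ij}|$, we therefore define

$$\varepsilon(d,K)=\sup_{\Lambda\in\mathcal T_d}\ \inf\Big\|\Lambda-\sum_{l=1}^K\pi_lL(\alpha_l,\Sigma_l)\Big\|,$$

where the infimum runs over probability vectors $(\pi_l)$, indices $\alpha_l>0$ and correlation matrices $\Sigma_l$.

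Admitting limits of the matrices $L(\alpha,\Sigma)$ does not change the infimum. Hence Gaussian and Hüsler–Reiss components are covered too (for the latter see Nikoloulopoulos et al. [14]). Duplicating a coordinate shows that $\varepsilon(d,K)$ is non-decreasing in $d$.

The geometric part of our argument uses only the following property of $G_\alpha$, $\alpha\ge0$.

**Definition 2.2.** *A* profile *is a function $H(v)=\int_0^{\phi(v)}k(s)\,ds$ on $[0,2]$, where $k$ is a non-increasing probability density on $(0,\pi/2)$.*

**Lemma 2.3.** *A profile $H$ is concave on $[0,1]$, and $H(v)/v$ is non-increasing on $(0,3/2]$.*

*Proof.* $H$ is a non-decreasing concave function of $\phi$ which vanishes at zero, and $\phi'(v)=1/(2\sqrt{v(2-v)})$ decreases on $(0,1]$. This gives the first claim. For the second, write $H/v=(H/\phi)\cdot\phi/(2\sin^2\phi)$. The first factor is non-increasing. So is the second for $\phi\le\pi/3$, because $\tan\phi\le2\phi$ there. □

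## 3 Calibration methodology

We first compare the functions $G_\alpha$ with each other. For $\alpha>0$ the monotonicity in part (1) is in [13], Lemma 3.1. Part (3) is an instance of the known ordering of beta distributions (see Arab et al. [3]); we include a direct proof.

**Lemma 3.1.** *Fix $u\in(0,1)$.*

*(1) For $0<v<2$, the map $\alpha\mapsto G_\alpha(v)$ is continuous and strictly increasing from $(-1,\infty)$ onto $(0,1)$.*

*(2) The function $\psi$ on $[0,1)$ defined by $\psi(0)=0$ and $\psi(G_\alpha(1))=G_\alpha(u)$ is increasing and convex.*

*(3) $G_\alpha(cu)\ge\psi(G_\alpha(c))$ for all $\alpha>0$ and $c\in[0,1]$.*

*Proof.* Put $b=(\alpha+1)/2$. Substituting $\sin^2s$ shows that $G_\alpha(v)=P(B\le v/2)$, where $B$ has the beta distribution with parameters $1/2$ and $b$. Thus $1-G_\alpha(v)=P(Z^2>w\chi^2_{2b})$, where $w=v/(2-v)$ and $Z$ is standard normal and independent of $\chi_{2b}^2$.

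Polar coordinates give Craig's formula [6], $P(Z^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2s)}ds$. Hence

$$1-G_\alpha(v)=\frac2\pi\int_0^{\pi/2}\Big(1+\frac w{\sin^2s}\Big)^{-b}ds=\int_0^\infty(1+y)^{-b}p_w(y)\,dy,$$

where $p_w(y)=\sqrt w\,/(\pi y\sqrt{y-w})$ for $y>w$, and $p_w(y)=0$ otherwise. This proves (1).

(2) The derivative of $G_\alpha(v)$ with respect to $b$ is

$$D_w(b)=\int_0^\infty\log(1+y)(1+y)^{-b}p_w(y)\,dy,$$

which is positive and finite for all $b\ge0$. We have $\frac{d}{dw}D_w(0)=\frac2\pi\int_0^{\pi/2}(w+\sin^2s)^{-1}ds=(w(1+w))^{-1/2}$, so $D_w(0)=2\operatorname{arsinh}\sqrt w$.

Now let $w=u/(2-u)<1$. The slope of $\psi$ is $\sigma(b)=D_w(b)/D_1(b)$, and concavity of $\operatorname{arsinh}$ gives $\sigma(0)\ge\sqrt w$. For any $\beta\ge\sqrt w$, the function $p_w-\beta p_1$ is non-negative on $(0,1)$ and negative on $(1,\infty)$. Therefore

$$2^b\big(D_w(b)-\beta D_1(b)\big)=\int_0^\infty\log(1+y)\Big(\frac2{1+y}\Big)^b(p_w-\beta p_1)(y)\,dy$$

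is non-decreasing in $b$. Taking $\beta=\sigma(0)$ shows that $\sigma\ge\sqrt w$ everywhere. Taking $\beta=\sigma(b_0)$ then shows that $\sigma(b)\ge\sigma(b_0)$ for $b\ge b_0$.

(3) The cases $c=0$ and $c=1$ are clear. Otherwise choose $\alpha'\in(-1,\alpha)$ with $G_{\alpha'}(1)=G_\alpha(c)$, and put $b'=(\alpha'+1)/2<b$. The function $\Delta(v)=G_\alpha(cv)-G_{\alpha'}(v)$ satisfies $\Delta(0)=\Delta(1)=0>\Delta(2)$. We must show that $\Delta(u)\ge0$.

If not, $\Delta'$ takes the signs $-,+,-$ in this order. Let $\ell(v)=\log\big(cG_\alpha'(cv)/G'_{\alpha'}(v)\big)$, which has the sign of $\Delta'$. Then $\ell'$ is positive at some point and negative at a later one. But $\ell'$ has the sign of the affine function

$$T(v)=(b'-1)(2-cv)-c(b-1)(2-v).$$

So $T(0)>0>T(2)$. This is impossible, since $T(2)-T(0)=2c(b-b')>0$. □

Consider now the equation

$$\max_{0\le u\le1}\big(G_\alpha(u)-u\big)=1-G_\alpha(1). \tag{3.1}$$

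Both sides are continuous in $\alpha$. The left side is non-decreasing and the right side is strictly decreasing. For $\alpha=1$ we have $G_1(v)=\sqrt{v/2}$, and the two sides are $1/8<1-1/\sqrt2$. For $\alpha=2$ the left side is at least $G_2(1/5)-1/5>0.195$, and the right side is $1/2-1/\pi<0.182$.

Hence (3.1) has a unique solution $\alpha^*\in(1,2)$. We write $\varepsilon^*$ for the common value and $u^*\in(0,1)$ for a maximizer. Then $\varepsilon^*>1/2-1/\pi$, and numerically

$$\alpha^*\approx1.906,\qquad\varepsilon^*\approx0.1898,\qquad u^*\approx0.179.$$

**Proposition 3.2.** *For every $d$ and every $\Lambda\in\mathcal T_d$ we have $\|L(\alpha^*,\Lambda)-\Lambda\|\le\varepsilon^*$.*

*Proof.* By Proposition 2.1, $\Lambda$ is an admissible correlation matrix. The $(i,j)$ entry of $\Lambda-L(\alpha^*,\Lambda)$ is $G_{\alpha^*}(u)-u$ with $u=1-\lambda_{ij}\in[0,1]$. This concave function of $u$ has maximum $\varepsilon^*$, and its values at the end points are $0$ and $-\varepsilon^*$. □

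For a sample from a distribution with continuous marginals, this leads to the following rule.

**Algorithm 3.3.** *(1) Choose a threshold $s$, and let $B_j$ be the set of the $s$ observations with the smallest $j$-th coordinate.*

*(2) Put $\widehat\Lambda=[\,|B_i\cap B_j|/s\,]$.*

*(3) Return the t-copula with $\alpha^*$ degrees of freedom and correlation matrix $\widehat\Lambda$.*

Since $\widehat\Lambda\in\mathcal T_d$, the error is at most $\varepsilon^*+\|\widehat\Lambda-\Lambda\|$. The rule is designed for the worst case, and it does not recover the parameters when the data are elliptical. The best t-copula approximation to $\widehat\Lambda$ in the norm $\|\cdot\|$ has the same guarantee. A calibration which takes the correlations from Kendall's tau has none.

**Example 3.4.** Let $U_1$ be uniform on $[0,1]$. Put $U_2=U_1$ if $U_1\le p$, and $U_2=1+p-U_1$ otherwise. Then $\lambda_{12}=1$ and Kendall's tau is $\tau=1-2(1-p)^2$. For every tail index, the elliptical coefficient belonging to this $\tau$ is at most $(1+\tau)/2$, see [13], Lemma 3.1. The error is at least $(1-p)^2$, which can be arbitrarily close to one. □

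## 4 The lower bound

The extremal matrices come from a simple sector model.

**Example 4.1.** Companies are classified by $n$ criteria, such as country and industry, each with $q\ge2$ classes. There is one company for each $x\in V=\{1,\dots,q\}^n$. A shock selects a criterion $i$ and a class $a$ uniformly, and $B_x$ is the event that $x_i=a$. By Proposition 2.1,

$$\Lambda^{q,n}=[\,1-h(x,y)\,]_{x,y\in V},\qquad h(x,y)=\tfrac1n\,\#\{i:x_i\ne y_i\},$$

is a tail dependence matrix of dimension $q^n$. □

The obstruction is related to Enflo's observation [9] that a Euclidean image of the discrete cube has short diagonals. Inequalities of that kind control average squared distances. They do not suffice for a mixture, because the profiles are non-linear and different components can be large on different pairs. We need pairs which are typical for all components at once. We shall find them in subsets of density $e^{-O(K)}$, which accounts for the range $K\le\gamma\log d$.

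Fix profiles $H_1,\dots,H_K$ and correlation matrices $\Sigma_1,\dots,\Sigma_K$ indexed by $V$. Write $\Sigma_l$ as the Gram matrix of unit vectors $f_l(x)$, and put

$$v_l(x,y)=1-\Sigma_l(x,y)=\tfrac12|f_l(x)-f_l(y)|^2.$$

For non-empty $A\subset V$, let $r_l(A)$ be the *squared* radius of the smallest ball containing $f_l(A)$. Then $r_l(A)\le1$, and $r_l$ is monotone under inclusion.

**Lemma 4.2.** *For every $\delta>0$ there is $C=C(\delta)$ such that every non-empty $B\subset V$ has a subset $A$ with $|A|\ge e^{-CK}|B|$ and*

$$E\,\big|H_l(v_l(x,y))-H_l(r_l(A))\big|\le\delta,\qquad l=1,\dots,K,$$

*where $x,y$ are independent and uniform on $A$.*

*Proof.* Let $\eta=\min(\delta/6,1/4)$. Call the positive numbers $\min\{v:H_l(v)\ge i\eta\}$, $i=1,\dots,\lfloor1/\eta\rfloor$, the *levels* of $H_l$. On an interval which contains no level, $H_l$ varies by at most $\eta$. Let $N_l$ be the union of the intervals $[a/4,4a]$ over all levels $a$, and put

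$$\Psi_l(r)=\int_{N_l\cap(0,r]}\frac{ds}s\le\frac3\eta.$$

Start with $A=B$. As long as there are an index $l$ and a subset $A'\subset A$ with

$$|A'|\ge\eta|A|,\qquad\Psi_l(r_l(A'))\le\Psi_l(r_l(A))-\eta^2,$$

replace $A$ by $A'$. None of the $K$ potentials can increase, so the process stops after at most $3K/\eta^3$ steps. The final set $A$ therefore has the required size. Fix $l$ and write $r=r_l(A)$.

(a) Suppose that $[r/4,2r]$ contains a level. Then $[(1-\eta^2)r,r]\subset N_l$. Hence every subset of $A$ with squared radius at most $(1-\eta^2)r$ has relative size less than $\eta$.

Let $\xi_x=f_l(x)-g$, where $g$ is the center of the smallest ball containing $f_l(A)$. The last statement applies to the set $\{x:|\xi_x|^2\le(1-\eta)r\}$. For fixed $x\in A$ it also applies to the two sets $\{y:\pm\langle\xi_x,\xi_y\rangle\ge\eta r\}$, because on them

$$|\xi_y\mp\eta\xi_x|^2\le r-2\eta^2r+\eta^2r=(1-\eta^2)r.$$

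So $|v_l(x,y)-r|\le2\eta r$ with probability at least $1-4\eta$. On this event $|H_l(v_l)-H_l(r)|\le2\eta$ by Lemma 2.3. The expectation is at most $6\eta$.

(b) Suppose that $[r/4,2r]$ contains no level. Note that $v_l\le2r$ on $A\times A$. If there is no level below $r/4$ either, the expectation is at most $\eta$.

Otherwise let $a$ be the largest level below $r/4$. For fixed $x$, the set $\{y\in A:v_l(x,y)\le a\}$ has squared radius at most $2a$. Since $\Psi_l(r)-\Psi_l(2a)\ge\log2$, its relative size is less than $\eta$. The interval $(a,2r]$ contains no level, so the expectation is at most $2\eta$. □

Next we show that every event of not too small probability carries a distribution which satisfies a Poincaré inequality with almost the constant of the product measure. This is similar in spirit to the concentration results of Austin [4]. The entropy inequality (4.2) is of the type studied by Ahlswede and Gács [1]. For the link between its second variation and maximal correlation, see Anantharam et al. [2].

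Fix $0<u<u'<1$. Let $P_0$ be the law of $(x,z)$, where $x$ is uniform on $V$, and $z$ is obtained by replacing each coordinate of $x$ by the symbol $*$, independently with probability $u'$. We identify $z$ with the *face* of $V$ consisting of all points compatible with it. Given $z$, the point $x$ is uniform on this face.

For a law $Q\ll P_0$, let $I_{xz}$, $I_x$ and $I_z$ denote the relative entropies of the laws of $(x,z)$, $x$ and $z$ under $Q$ with respect to those under $P_0$.

**Lemma 4.3.** *There is $C=C(q,u,u')$ with the following property. Every event $\Omega$ with $P_0(\Omega)>0$ carries a law $Q\ll P_0$ such that $I_x\le C\log(1/P_0(\Omega))$ and*

$$u\,E_Q|f(x)-E_Qf(x)|^2\le E_Q|f(x)-g(z)|^2 \tag{4.1}$$

*for all functions $f,g$ with values in a Euclidean space.*

*Proof.* Fix $\theta\in(1-u',1-u)$. We first show that there is $M\ge1$, independent of $n$, such that every $Q\ll P_0$ satisfies

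$$I_z\le\theta I_x+M(I_{xz}-I_x). \tag{4.2}$$

Let $n=1$. Let $Q^\circ$ have the same law of $x$ as $Q$, and the same conditional law of $z$ given $x$ as $P_0$. Then $I_z(Q^\circ)=(1-u')I_x$, and Pinsker's inequality gives $|Q-Q^\circ|_1^2\le2(I_{xz}-I_x)$.

Put $\chi(t)=t\log t-t+1$ and $\kappa=\theta/(1-u')>1$. For $s,t$ in a fixed compact subinterval of $[0,\infty)$,

$$\chi(t)\le\kappa\chi(s)+C'(t-s)^2$$

with some constant $C'$. Near $(1,1)$ this follows from $\chi(t)\sim(t-1)^2/2$. Near any other point of the diagonal it follows from continuity, and away from the diagonal from boundedness. Apply it to the densities of $z$ under $Q$ and $Q^\circ$ with respect to $P_0$, which are bounded in terms of $q$ and $u'$. Integrating with respect to $P_0$ gives (4.2).

For general $n$, write (4.2) as $I_z+(M-\theta)I_x\le MI_{xz}$. Let $Q_i$ be the conditional law of $(x_i,z_i)$ given all earlier pairs. The chain rule gives $I_{xz}(Q)=\sum_iE\,I_{xz}(Q_i)$. The chain rule and convexity give $I_x(Q)\le\sum_iE\,I_x(Q_i)$, and likewise for $I_z$. So (4.2) follows from the case $n=1$.

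Now let $Q$ minimize the continuous function

$$F(Q)=(1-u)I_x+M(I_{xz}-I_x)-I_z$$

over the laws $Q\ll P_0$ carried by $\Omega$. By (4.2),

$$(1-u-\theta)I_x\le F(Q)\le F(P_0(\cdot\mid\Omega))\le M\log(1/P_0(\Omega)).$$

Let $\zeta$ be a real function on $V$ with $E_Q\zeta(x)=0$. For small $|t|$, the law $Q_t=(1+t\zeta(x))Q$ is admissible. It has the same conditional law of $z$ given $x$ as $Q$, so $I_{xz}-I_x$ is affine in $t$. Consequently

$$0\le\frac{d^2}{dt^2}F(Q_t)\Big|_{t=0}=(1-u)E_Q\zeta^2-E_Q\big(E_Q[\zeta\mid z]\big)^2.$$

Thus $E_Q\operatorname{var}_Q(\zeta\mid z)\ge uE_Q\zeta^2$. Summing over the centered coordinates of $f$ gives (4.1). □

The two lemmas reduce the problem to one number for each component.

**Proposition 4.4.** *Let $q\ge2$ and $u,\delta>0$ with $u+2\delta\le1$. There is $\gamma=\gamma(q,u,\delta)>0$ with the following property. Suppose that $1\le K\le\gamma n$, that $(\pi_l)$ is a probability vector, and that*

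$$\Big|\sum_l\pi_lH_l(v_l(x,y))-h(x,y)\Big|\le\varepsilon\qquad\text{for all }x,y\in V. \tag{4.3}$$

*Then there are $c_1,\dots,c_K\in[0,1]$ with*

$$\sum_l\pi_lH_l(uc_l)\le u+\varepsilon+4\delta,\qquad\sum_l\pi_lH_l(c_l)\ge1-\frac1q-\varepsilon-4\delta. \tag{4.4}$$

*Proof.* Take $u'=u+\delta$. Below, $C$ denotes constants which depend only on $q,u,\delta$.

*Step 1: small balls on many faces.* Call a face *small* if it has at most $(u+2\delta)n$ stars. By Markov's inequality the small faces have $P_0$-probability at least $\delta$. In each small face $z$ choose a subset $A_z$ by Lemma 4.2. Since $h\le u+2\delta$ on this face, averaging (4.3) over $A_z\times A_z$ gives

$$\sum_l\pi_lH_l(r_l(A_z))\le u+\varepsilon+3\delta.$$

Label $z$ by the vector $(\lfloor H_l(r_l(A_z))/\delta\rfloor)_{l\le K}$. There are at most $(2/\delta)^K$ labels. Let $\mathcal Z$ be the set of small faces with the most probable label, and put $\bar r_l=\max_{z\in\mathcal Z}r_l(A_z)$. Then

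$$\sum_l\pi_lH_l(\bar r_l)\le u+\varepsilon+4\delta.$$

The numbers $c_l=\min(1,\bar r_l/u)$ therefore satisfy the first inequality in (4.4). It remains to bound $w=\sum_l\pi_lH_l(c_l)$ from below.

*Step 2: one center for each component.* The event $\Omega=\{z\in\mathcal Z,\ x\in A_z\}$ has $P_0(\Omega)\ge e^{-CK}$. Let $Q$ be the law from Lemma 4.3, so that $I_x\le CK$. Apply (4.1) to $f_l$, with $g(z)$ the center of the smallest ball containing $f_l(A_z)$. It follows that

$$s_l(x)=\min\big(1,|f_l(x)-E_Qf_l|^2\big)$$

satisfies $E_Qs_l\le c_l$. By Lemma 2.3 and Jensen's inequality, $S(x)=\sum_l\pi_lH_l(s_l(x))$ has $E_QS\le w$.

*Step 3: a large set with small distances.* By Markov's inequality, $B=\{x:S(x)\le w+\delta\}$ has $Q(B)\ge\delta/2$. The data processing inequality gives $Q(B)\log(q^n/|B|)\le I_x+\log2$. Hence $|B|\ge e^{-CK}q^n$.

Label the points of $B$ by $(\lfloor H_l(s_l(x))/\delta\rfloor)_{l\le K}$, and let $B'$ be the largest class. Since $r_l(B')\le\max_{x\in B'}s_l(x)$, we have $\sum_l\pi_lH_l(r_l(B'))\le w+2\delta$. Lemma 4.2 and (4.3) now give a set $A\subset B'$ with $|A|\ge e^{-CK}q^n$ such that

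$$E\,h(x,y)\le w+\varepsilon+3\delta \tag{4.5}$$

for independent uniform $x,y\in A$.

*Step 4: large sets contain distant pairs.* Let $p_i$ be the law of $x_i$. By subadditivity of entropy, the relative entropies of $p_1,\dots,p_n$ with respect to the uniform law sum to at most $\log(q^n/|A|)\le CK$. Pinsker's inequality yields

$$E\,h(x,y)=1-\frac1q-\frac1n\sum_{i,a}\Big(p_i(a)-\frac1q\Big)^2\ge1-\frac1q-\frac{2CK}n.$$

With $\gamma=\delta/(2C)$, this and (4.5) give the second inequality in (4.4). □

We can now prove the main result.

**Theorem 4.5.** *(1) For every $q\ge2$ and $\delta>0$ there is $\gamma>0$ such that every mixture with $1\le K\le\gamma n$ components satisfies*

$$\Big\|\Lambda^{q,n}-\sum_{l=1}^K\pi_lL(\alpha_l,\Sigma_l)\Big\|\ge\varepsilon^*-\frac1q-\delta.$$

*(2) For every $\delta>0$ there is $\gamma(\delta)>0$ such that (1.1) holds. In particular, $\varepsilon(d,K_d)\to\varepsilon^*$ as $d\to\infty$ whenever $1\le K_d=o(\log d)$.*

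*Proof.* (1) We may assume that $\delta$ is small. Let $\varepsilon$ be the left side. Apply Proposition 4.4 with $H_l=G_{\alpha_l}$, $u=u^*$ and $\delta/4$ in place of $\delta$. Suppose that $\varepsilon<\varepsilon^*-1/q-\delta$. The second inequality in (4.4) then gives

$$\sum_l\pi_lG_{\alpha_l}(c_l)\ge1-\varepsilon^*=G_{\alpha^*}(1).$$

By Lemma 3.1 and Jensen's inequality,

$$\sum_l\pi_lG_{\alpha_l}(u^*c_l)\ge\psi\Big(\sum_l\pi_lG_{\alpha_l}(c_l)\Big)\ge G_{\alpha^*}(u^*)=u^*+\varepsilon^*.$$

The first inequality in (4.4) now gives $\varepsilon\ge\varepsilon^*-\delta$, a contradiction.

(2) The upper bound is Proposition 3.2. For the lower bound, use (1) with $\delta/2$, a fixed $q\ge\max(2,2/\delta)$ and $n=\lfloor\log d/\log q\rfloor$. If $\gamma(\delta)$ is small enough, the condition $1\le K\le\gamma(\delta)\log d$ implies the condition on $K$ in (1). Finally, $\varepsilon(d,K)\ge\varepsilon(q^n,K)$. □

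The constant $\gamma$ obtained in this way is very small. For a single copula, however, most of the error is already present in a small portfolio.

**Example 4.6.** We show that $\varepsilon(18,1)\ge1/6$. Take $\Lambda^{2,4}$ and add two coordinates which are tail-independent of all others. Suppose that $L(\alpha,\Sigma)$ has error $\varepsilon<1/6$.

Two opposite vertices and the two new coordinates are pairwise tail-independent. Among any four unit vectors, two have correlation at least $-1/3$. So $G_\alpha(4/3)>5/6>G_1(4/3)$, which forces $\alpha>1$. Then $G_\alpha$ is a concave function of $\sqrt v$, and $G_\alpha(v/4)\ge G_\alpha(v)/2$.

By Enflo's inequality [9], the squared lengths of the 8 main diagonals of any Euclidean image of the cube sum to at most those of its 32 edges. Hence some edge and some diagonal satisfy $v_{\rm edge}\ge v_{\rm diag}/4$. Therefore $1/4+\varepsilon\ge(1-\varepsilon)/2$, that is, $\varepsilon\ge1/6$, a contradiction. □

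## 5 Alternative calibration with many components

For a partition of the coordinates, let $\Pi_{ij}=1$ if $i$ and $j$ lie in the same block, and $\Pi_{ij}=0$ otherwise. Then $\Pi$ is a correlation matrix, and $L(\alpha,\Pi)\to\Pi$ as $\alpha\to\infty$.

The matrix $\Lambda^{q,n}$ is an average of $n$ such matrices. So $n$ components approximate it arbitrarily well, although $\gamma n$ components leave the error in Theorem 4.5 (1). For a general matrix we use the random partition of Broder [5].

**Proposition 5.1.** *For all $d\ge2$ and $K\ge1$,*

$$\varepsilon(d,K)\le\frac19+\sqrt{\frac{\log d}K}.$$

*Proof.* Represent $\Lambda$ as in Proposition 2.1. Draw independent points $\omega_1,\omega_2,\dots$ from the probability space, and let $N_i$ be the first index $m$ with $\omega_m\in B_i$. Then

$$P(N_i=N_j)=\frac{P(B_i\cap B_j)}{P(B_i\cup B_j)}=\frac{\lambda_{ij}}{2-\lambda_{ij}}.$$

With probability $8/9$, partition the coordinates according to the values $N_i$. With probability $1/9$, use a single block. Writing $\lambda=\lambda_{ij}$, we obtain

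$$E\,\Pi_{ij}-\lambda=\frac19\Big(1-\frac{\lambda(10-9\lambda)}{2-\lambda}\Big).$$

The inner fraction lies in $[0,2]$, the upper bound being equivalent to $(3\lambda-2)^2\ge0$. So $\|E\Pi-\Lambda\|\le1/9$.

By Hoeffding's inequality, the average of $K$ independent copies of $\Pi$ is further than $\sqrt{(\log d)/K}$ from $E\Pi$ with probability at most $d(d-1)d^{-2}<1$. Choose a realization for which this does not happen, and let the tail indices tend to infinity. □

Since $1/9<\varepsilon^*$, order $\log d$ components are both necessary and sufficient to improve on $\varepsilon^*$ by a small fixed amount. No number of components removes the error altogether.

**Example 5.2.** Take the events $B_i=\{i,i+1\}$ in $\mathbb Z/5\mathbb Z$ with the uniform law. Then $\lambda_{ij}=1/2$ for neighbors on the 5-cycle, and $\lambda_{ij}=0$ for the other five pairs. Suppose that mixtures approximate $\Lambda$ arbitrarily well. By compactness, $\Lambda$ is then a convex combination of limits $M=\lim_kL(\alpha_k,\Sigma_k)$, each of which vanishes on the non-neighbors. We may assume that $\Sigma_k$ converges and that $\alpha_k\to\alpha\in[0,\infty]$.

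If $\alpha<\infty$, all non-neighbors have limiting correlation $-1$. This is impossible, because these pairs form an odd cycle.

If $\alpha=\infty$, the beta variable $B$ from Lemma 3.1 satisfies $\alpha_kB\to\chi_1^2$ in distribution. Hence $M_{ij}>0$ exactly when $\alpha_k(1-\rho^{(k)}_{ij})$ stays bounded. This relation is transitive, since $\sqrt{1-\rho_{ij}}$ satisfies the triangle inequality. So at most two of the five neighboring entries of $M$ are positive, and their sum is at most $2$. For $\Lambda$ this sum is $5/2$, a contradiction.

Thus $\inf_K\varepsilon(5,K)>0$. □

## 6 Application to credit risk

Suppose that credit $j$ defaults when the $j$-th coordinate of a fixed copula falls below $p$. As $p\to0$, the conditional default probabilities and the default correlations converge to $\lambda_{ij}$, so the preceding bounds apply to their limits. In practice, however, $p$ is given and the model may be adapted to it. We now solve this version of the problem.

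Let $(J,W)$ have any joint law on $\{1,\dots,K\}\times[0,\infty)$ with $P(W>0)>0$. Given $(J,W)$, let $Z$ be centered normal with unit variances and correlation matrix $\Sigma_J$. Credit $j$ defaults on the event

$$D_j=\{WZ_j\le-1\}. \tag{6.1}$$

We call $J$ the *regime*. For $K=1$ this class contains the common shock model of [13], Section 6, for any common default probability below $1/2$, any number of factors and any law of the shock $W$.

For $t\ge0$ and a standard normal pair with correlation $1-v$, put $\Gamma_t(v)=P(Z_2>-t\mid Z_1\le-t)$. Then $\Gamma_t(1)=\Phi(t)$, where $\Phi$ is the standard normal distribution function. The derivative of a bivariate normal distribution function with respect to the correlation equals its density (Plackett [15]). Hence

$$\Gamma_t'(v)\ \propto\ \frac{e^{-t^2/(2-v)}}{\sqrt{v(2-v)}}. \tag{6.2}$$

So $\Gamma_t$ is the profile with $k(s)\propto e^{-t^2/(2\cos^2s)}$, and $\Gamma_0=2\phi/\pi$. In model (6.1),

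$$1-P(D_j\mid D_i)=\sum_l\pi_lH_l\big(1-\Sigma_l(i,j)\big), \tag{6.3}$$

where $\pi_l=P(J=l\mid D_i)$ and $H_l=E[\Gamma_{1/W}\mid J=l,D_i]$. These do not depend on $i$, and each $H_l$ is a profile. To use Proposition 4.4, we need only a counterpart of Lemma 3.1.

**Lemma 6.1.** *Fix $u\in(0,1)$. Define $\widetilde\psi(y)=2\Gamma_0(u)y$ for $0\le y\le1/2$, and $\widetilde\psi(\Phi(t))=\Gamma_t(u)$ for $t\ge0$. Then $\widetilde\psi$ is increasing and convex on $[0,1)$, and*

$$\Gamma_t(cu)\ge\widetilde\psi(\Gamma_t(c))\qquad\text{for all }t>0,\ c\in[0,1].$$

*Proof.* Let $C$ be the Gaussian copula with correlation $1-u$, and put $a=\sqrt{u/(2-u)}<1$. The derivative of $C(s,s)$ is $m(s)=2\Phi(a\Phi^{-1}(s))$. This function is increasing and concave on $(0,1/2]$, because $m'(s)=2a\exp\big((1-a^2)\Phi^{-1}(s)^2/2\big)$. For $0<s\le1/2$,

$$1-\widetilde\psi(1-s)=\frac{C(s,s)}s=\int_0^1m(sy)\,dy.$$

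So $\widetilde\psi$ is increasing and convex on $[1/2,1)$. Since $m(1/2)=1$, its right derivative at $1/2$ is $2\Gamma_0(u)$. This proves the first claim.

For the inequality we may assume that $0<c<1$. Choose $t'$ and $c'$ with $\Gamma_{t'}(c')=\Gamma_t(c)$ as follows.

- If $\Gamma_t(c)\ge1/2$, take $c'=1$ and $t'\in[0,t)$.
- Otherwise take $t'=0$. Then $c'\in(c,1)$, since $\Gamma_t>\Gamma_0$ on $(0,2)$.

Put $\kappa=c/c'<1$ and $\Delta(v)=\Gamma_t(\kappa v)-\Gamma_{t'}(v)$. Then $\Delta(0)=\Delta(c')=0>\Delta(2)$. By (6.2), the function $\ell(v)=\log\big(\kappa\Gamma_t'(\kappa v)/\Gamma'_{t'}(v)\big)$ satisfies

$$(2-v)^2\ell'(v)=t'^2-(1-\kappa)y-\kappa t^2y^2,\qquad y=\frac{2-v}{2-\kappa v}.$$

The right side increases in $v$, so $\ell'$ cannot pass from positive to negative values. As in the proof of Lemma 3.1 (3), it follows that $\Delta(c'u)\ge0$, that is, $\Gamma_t(cu)\ge\Gamma_{t'}(c'u)$.

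In the first case this is the claim. In the second case we also use $\Gamma_0(c'u)\ge2\Gamma_0(u)\Gamma_0(c')$, which follows from the concavity of $s\mapsto\arcsin(\sqrt u\sin s)$ on $[0,\pi/4]$. □

The equation

$$\max_{0\le u\le1}\big(\Gamma_t(u)-u\big)=1-\Phi(t)$$

has a unique solution $t^\circ>0$. Indeed, its left side is continuous, positive and non-decreasing in $t$, and is less than $1/2$ at $t=0$. Let $\varepsilon^\circ$ be the common value and $u^\circ\in(0,1)$ a maximizer. Numerically,

$$t^\circ\approx0.939,\qquad\varepsilon^\circ\approx0.1739.$$

**Proposition 6.2.** *Let $0<p\le\varepsilon^\circ$.*

*(1) For any default events $B_1,\dots,B_d$ of probability $p$, there is a model (6.1) with one regime and default probability $p$ such that*

$$\max_{i,j}\big|P(D_j\mid D_i)-P(B_j\mid B_i)\big|\le\varepsilon^\circ.$$

*(2) There is $\gamma=\gamma(p)>0$ with the following property. For every $d$ there are default events $B_1,\dots,B_d$ of probability $p$ for which this maximum is at least $\varepsilon^\circ-2p$ in every model (6.1) with $1\le K\le\gamma\log d$ regimes.*

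*Proof.* (1) Take $\Sigma=[P(B_j\mid B_i)]$, which is a correlation matrix by Proposition 2.1. Let $W=1/t^\circ$ with probability $p/\varepsilon^\circ$, and $W=0$ otherwise. Then $P(D_j)=p$, and the profile in (6.3) is $\Gamma_{t^\circ}$. The proof of Proposition 3.2 applies.

(2) Take Example 4.1 with $q=\lfloor1/p\rfloor$ and $n=\lfloor\log d/\log q\rfloor$. Intersect all its events with one independent event of probability $pq$, and duplicate events until there are $d$ of them. Since $1/q<2p$, we can choose $\delta>0$ with $1/q+4\delta\le2p$ and $u^\circ+2\delta\le1$.

Suppose that a model has error $\varepsilon<\varepsilon^\circ-2p$. For sufficiently small $\gamma$, Proposition 4.4 applies to (6.3) with $u=u^\circ$. It gives $\sum_l\pi_lH_l(c_l)\ge1-\varepsilon^\circ=\Phi(t^\circ)$. Each $H_l$ is an average of the functions $\Gamma_t$. So Lemma 6.1 and Jensen's inequality give

$$u^\circ+\varepsilon+4\delta\ge\sum_l\pi_lH_l(u^\circ c_l)\ge\widetilde\psi(\Phi(t^\circ))=u^\circ+\varepsilon^\circ,$$

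a contradiction. □

The constant $\varepsilon^\circ$ is smaller than $\varepsilon^*$ because the law of the shock may now depend on $p$. If $W>0$ is required, replacing the value $0$ by a small positive number and adjusting its probability achieves part (1) up to an arbitrarily small loss.

## 7 Conclusions

We have measured the model error which remains when an elliptical copula is fitted to an arbitrary tail dependence matrix. The results are as follows.

(1) In every dimension, one t-copula reproduces all pairwise coefficients to within $\varepsilon^*\approx0.1898$. No calibration of a regularly varying elliptical copula has a better dimension-free guarantee.

(2) Mixing does not improve the limiting worst-case error until the number of components is of order $\log d$. With a sufficiently large multiple of $\log d$ components, any error above $1/9$ can be guaranteed.

(3) At a small common default probability $p$, the worst-case error of normal variance mixture models in large portfolios lies between $\varepsilon^\circ-2p$ and $\varepsilon^\circ\approx0.1739$. A shock with two values achieves the upper bound.

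(4) The lower bounds concern the largest error over pairs. We have not determined the sharp constant for the unweighted least squares criterion of [13]. Nor have we determined it for mixtures with an unrestricted number of components, where Section 5 places it in $(0,1/9]$.
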